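\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Hs}{\mathscr{H}}
\newcommand{\Gs}{\mathscr{G}}

\begin{document}

\begin{center}
\textbf{Exact and Asymptotically Efficient Conditional Inference\\ in Play-the-Winner Allocation Designs}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
After a response-adaptive trial with binary responses, conditioning on the treatment sample sizes gives exact inference but can discard information. This paper shows that for the standard play-the-winner designs the loss is avoided by conditioning on the numbers of failures instead. The resulting inference on relative risks is exact at every sample size, and it is asymptotically fully efficient under a smoothness or a recurrence condition on the design. This covers the randomized play-the-winner and drop-the-loser rules, for any number of treatments and all success probabilities $p_k\in(0,1)$. A converse is proved for two-treatment designs whose allocation converges at rate $\sqrt n$ to a continuous interior limit that is equal for equal treatments. Exact conditioning can then be asymptotically lossless at all parameter values only if the limit is proportional to $1/\{ap_k+b(1-p_k)\}$ for nonnegative integers $a,b$, and each such limit has a lossless design. Finally, in stratified trials with a common relative risk different from one, smoothly distributed baselines and many more strata than subjects per stratum, the conditional maximum likelihood estimate has error of smaller order than the unconditional one.
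\end{abstract}

\section{Introduction}

In a response-adaptive allocation design the responses of earlier subjects influence the treatments given to later ones. The best known example is the randomized play-the-winner (RPW) rule [\citet{WD78}]. Treatments are drawn from an urn; a success adds a ball of the type drawn and a failure adds a ball of the other type. If treatment $k$ has success probability $p_k=1-q_k$, its limiting share of the subjects is proportional to $1/q_k$. This will be called the \textit{urn limit}. It is shared by the deterministic rule of \citet{Zelen69}, the multi-treatment urn of \citet{Wei79} and the drop-the-loser rule of \citet{Iva03}, and it is a standard target for biased coin designs [\citet{HZ04}, \citet{HZH09}].

How such a trial should be analyzed has been disputed since \citet{Wei88}, \citet{Begg90} and \citet{WSLP90}. Conditioning on the treatment sample sizes and the total number of successes removes the nuisance parameter, orders the sample space and gives exact intervals for the odds ratio. However, the sample sizes are informative about the treatment effect, and \citet{WSLP90} found this analysis inferior to unconditional ones. \citet{Lane19} reopened the question. He derived an expression for the information conditional on the sample sizes and gave numerical cases in which conditional inference does better, as well as cases in which it does worse. The underlying question is whether the benefits of conditioning can be had without losing information.

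This paper shows that for the designs above they can, by conditioning on a different statistic. Under the urn limit all treatments accumulate failures at the same rate, whatever the success probabilities. The failure counts therefore play the role that the sample sizes play in a balanced trial. Given the failure counts, the distribution of the data depends only on the relative risks $p_j/p_k$. The main result is that, under either of two regularity conditions which together cover the rules named above, this distribution asymptotically retains all of the information about the relative risks. The exact conditional interval then agrees to first order with the unconditional Wald interval. For the RPW rule this includes the region $p_1+p_2>3/2$, where the usual normal approximation to the sample sizes fails. A converse determines, among two-treatment designs with $\sqrt n$ fluctuations and a regular limit, all of the allocation limits for which such an analysis is possible.

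The algebra that removes the nuisance parameter is not new. It is familiar from inverse sampling, where the failure counts are fixed in advance [\citet{Lui95}]. For Zelen's deterministic rule, where the counts differ by at most one, a conditional analysis of the ratio of success rates is, to my recollection, given by \citet{EL09}. The contribution here is efficiency under randomized rules, where the differences between failure counts are random, non-ancillary and possibly of larger order than $\sqrt n$, together with the converse. In other related work, \citet{Mar21} decomposes the information in an adaptive experiment into design and outcome components, and \citet{CA23} find optimal procedures conditional on the realized design of a batched experiment. \citet{BJV25} compute exact tests of $p_1=p_2$, including the test conditional on the total number of successes; that statistic removes the nuisance parameter only under equality. Valid unconditional intervals can be obtained by maximizing over the nuisance parameter [\citet{WSLP90}, \citet{BB94}], but they carry no conditional guarantee.

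Section \ref{sec:pre} gives the conditions and examples. Section \ref{sec:info} compares conditional and unconditional information. Section \ref{sec:inf} treats estimation, confidence intervals and stratified trials. Section \ref{sec:real} revisits the trial that started the dispute. Proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

Subjects are assigned one at a time to one of $K\ge2$ treatments, and the trial is analyzed after a fixed number $n$ of subjects. Among the first $i$ subjects, let $S_k(i)$, $F_k(i)$ and $N_k(i)=S_k(i)+F_k(i)$ be the numbers of successes, failures and subjects on treatment $k$. Put $X(i)=(S_k(i),F_k(i))_{k\le K}\in\mathbb Z^{2K}$. The argument is dropped when $i=n$.

Let $\Hs(i)$ be the history of the first $i$ subjects, including any auxiliary randomization. Given $\Hs(i)$, subject $i+1$ receives treatment $k$ with probability $\pi_k(i)$ and then succeeds with probability $p_k\in(0,1)$. The design does not depend on $p=(p_1,\ldots,p_K)$. Consequently
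\begin{equation}\label{eq:lik}
P_p\{X=x\}=D_n(x)\prod_{k}p_k^{s_k}q_k^{f_k},\qquad x=(s_k,f_k)_{k\le K},
\end{equation}
where the weight $D_n(x)$ is determined by the design. For rules that depend on the past through $X(i)$ it is found by forward recursion [\citet{Wei88}]. All large sample statements assume the following.

\begin{condition}\label{C1}
For every $p$, $N(n)/n\to\nu(p)$ in probability, where $\nu$ is continuous and has positive entries.
\end{condition}
Under this condition $X(n)/n\to m(p)=(\nu_kp_k,\nu_kq_k)_{k\le K}$ in probability.

For coprime nonnegative integers $a$ and $b$ define the \textit{$(a,b)$ margin}
\[
W=\Big(\sum_kS_k,\ W_1,\ldots,W_K\Big),\qquad W_k=aS_k+bF_k,
\]
and put
\[
g_k=ap_k+bq_k,\qquad \theta_k=b\log p_k-a\log q_k .
\]
The $(1,1)$ margin consists of the sample sizes and the total number of successes, and $\theta_j-\theta_k$ is a log odds ratio. The $(0,1)$ margin is equivalent to $(F_1,\ldots,F_K)$, and $\theta_j-\theta_k$ is a log relative risk; it will be called the \textit{failure margin}. A design \textit{balances} the $(a,b)$ margin if $\nu_1g_1=\cdots=\nu_Kg_K$ for all $p$. Balancing the failure margin is the same as having the urn limit.

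Two classes of designs are considered.

\begin{condition}[Smooth designs]\label{C2}
There is a map $\phi$ from the probability vectors in $\mathbb R^{2K}$ to those in $\mathbb R^K$ such that, for every $p$:
\begin{enumerate}[nolistsep]
\item $\phi$ is continuously differentiable near $m(p)$, and $\phi(m(p))=\nu(p)$.
\item With $r(i)=\pi(i)-\phi(X(i)/i)$, the sum $\sum_{i=n}^{2n}|r(i)|^2$ tends to $0$ in probability.
\item The derivative of $y\mapsto\phi((y_kp_k,y_kq_k)_{k\le K})$ at $\nu(p)$, acting on vectors with sum zero, has only eigenvalues with real part less than $1$.
\end{enumerate}
\end{condition}
The bound in the third item is $1$, not the $1/2$ needed for a central limit theorem at rate $\sqrt n$.

\begin{condition}[Recurrent designs]\label{C3}
The design carries a state $\xi(i)$ in a countable set. The state is updated by a fixed Markov kernel from the current state, treatment and response, in such a way that the differences $F_j(i)-F_k(i)$ are fixed functions of $\xi(i)$. There is a function $\phi(\xi,x)$ such that, for every $p$:
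\begin{enumerate}[nolistsep]
\item For large $i$, $\pi(i)=\phi(\xi(i),X(i)/i)$ whenever $X(i)/i$ is in a neighborhood of $m=m(p)$. For $x$ in this neighborhood, $|\phi_k(\xi,x)-\phi_k(\xi,m)|\le C|x-m|\,\phi_k(\xi,m)$ for all $\xi$ and $k$.
\item The sequence $\xi(n)$ is tight, and $\max_{i\le n}|F_j(i)-F_k(i)|=o_P(\sqrt n)$ for all $j,k$.
\item The \emph{frozen chain}, which always allocates by $\phi(\xi,m)$, is irreducible and positive recurrent. For some state $\xi^\circ$, the increments of $X$ along its possible loops at $\xi^\circ$ generate the group $\mathbb G$ of integer vectors whose $K$ failure coordinates are equal.
\end{enumerate}
\end{condition}
Since $F_k=q_kN_k+O_P(\sqrt n)$, the second item forces the urn limit.

A design is said to be \textit{matched} to the $(a,b)$ margin if it balances that margin and satisfies Condition \ref{C2}, or if $(a,b)=(0,1)$ and it satisfies Condition \ref{C3}.

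\subsection{Illustrative Examples}\label{sec:ex}

The first example is the RPW rule with $K$ treatments [\citet{Wei79}]. The urn starts with any positive composition. A success adds one ball of the type drawn, and a failure adds $1/(K-1)$ balls of each other type. Condition \ref{C1} holds with the urn limit for all $p$ [see \citet{Zhang14}, Theorem 3.1]. Here $\phi_k(x)=s_k+\sum_{j\ne k}f_j/(K-1)$ and $r(i)=O(1/i)$. The map in the third item of Condition \ref{C2} is multiplication by a positive stochastic matrix, whose eigenvalues on vectors with sum zero have modulus less than $1$. The rule is therefore matched to the failure margin.

The second example is the doubly adaptive biased coin design with target $\nu_k\propto1/g_k$. Near its limit it allocates with probabilities proportional to $\hat\nu_k\{i\hat\nu_k/N_k(i)\}^\gamma$, where $\gamma\ge0$ and $\hat\nu$ is the target evaluated at the estimates $\{S_k(i)+1/2\}/\{N_k(i)+1\}$. For smooth interior targets, \citet{HZ04} show that $N=n\nu+O_P(\sqrt n)$. Again $r(i)=O(1/i)$ near the limit, and the derivative in the third item is $-\gamma$ times the identity. Thus every margin has a matched design.

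Three further designs are matched to the failure margin through Condition \ref{C3}: Zelen's rule, the drop-the-loser rule, and the two-treatment efficient randomized-adaptive design (ERADE) of \citet{HZH09} with the urn limit estimated from the sample proportions. They are described and checked in Appendix \ref{app:ex}.

\section{Information}\label{sec:info}

This section identifies the statistics that remove the nuisance parameter and determines when conditioning on them loses no information.

\subsection{Unconditional Information}

The score for $\theta_k$ and the limiting information per subject are
\[
U_k=\frac{S_k-p_kN_k}{g_k},\qquad \omega_k=\frac{\nu_kp_kq_k}{g_k^2}.
\]
The differences $\theta_j-\theta_k$ are of interest, and the common level of the $\theta_k$ is a nuisance parameter. The efficient score and the efficient information for the differences are
\[
V=U-\omega\,\frac{\sum_kU_k}{\sum_k\omega_k},\qquad
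\Omega=\lim_{n\to\infty}\frac{\Var[V]}{n}=\mathrm{diag}(\omega)-\frac{\omega\omega^T}{\sum_k\omega_k}.
\]
In particular, the unconditional maximum likelihood estimate (UMLE) $\hat\psi$ of $\psi=\theta_1-\theta_2$ has asymptotic variance $\sigma^2/n$, where $\sigma^2=1/\omega_1+1/\omega_2$. By the local asymptotic normality in Lemma \ref{lem:lan}, no regular estimate has a smaller one.

\subsection{Conditional Information}

Let $R_k=(S_k-F_k)/(a+b)$. For $K=2$, an \textit{effect measure} is a continuously differentiable function of $(p_1,p_2)$ that is constant on the diagonal, with a positive partial derivative in $p_1$ and a negative one in $p_2$. A function $W^*$ of $X$ \textit{isolates} an effect measure if the distribution of $X$ given $W^*$ depends on $p$ only through that measure.

\begin{theorem}\label{thm:exact}
The following hold for every design and every $n$.
\begin{enumerate}[nolistsep]
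\item Given the $(a,b)$ margin $W$, the probability of each compatible $x$ is proportional to $D_n(x)\exp\{\theta^TR(x)\}$. This distribution depends only on the differences $\theta_j-\theta_k$, and its information is
\[
I_{X|W}=\Var[R\,|\,W]=\Var[U\,|\,W].
\]
\item Let $K=2$. Suppose $W^*$ isolates an effect measure and is not one-to-one on the attainable values of $X$. Then the measure is a strictly increasing function of $\theta_1-\theta_2$ for a unique pair $(a,b)$, and the $(a,b)$ margin is a function of $W^*$.
\end{enumerate}
\end{theorem}
For two treatments the margins are thus the coarsest statistics that permit an exact conditional analysis. None exists for the difference $p_1-p_2$.

\subsection{Relative Information}

The sum $\sum_kU_k$ is a function of $W$, so $I_{X|W}=\Var[V|W]$ and
\begin{equation}\label{eq:split}
\E[I_{X|W}]=\Var[V]-\Var\big[\E[V\,|\,W]\big].
\end{equation}
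Conditioning on $W$ will be called \textit{lossless} at $p$ if $n^{-1}\E[I_{X|W}]\to\Omega$. The next theorem is the main result.

\begin{theorem}\label{thm:main}
Suppose the design is matched to the margin $W$. Then for every $p\in(0,1)^K$ and $\eta\in\mathbb R^K$,
\begin{equation}\label{eq:mgf}
\E\big[\exp(\eta^TV/\sqrt n)\,\big|\,W\big]\to\exp(\eta^T\Omega\eta/2)
\end{equation}
in probability. Moreover $n^{-1}I_{X|W}\to\Omega$ in probability and in mean, so conditioning on $W$ is lossless.
\end{theorem}

The theorem conditions on the exact value of $W$, so a central limit theorem would not suffice to prove it, and none is assumed for $W$. The proof shows that a change of order $n^{-1/2}$ in the treatment effects, made in the least favorable direction, has the same effect in total variation as adding a fixed integer vector to $X$. When the design balances the margin, that vector leaves $W$ unchanged.

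For designs with $\sqrt n$ fluctuations, balance is also necessary.

\begin{theorem}\label{thm:conv}
Assume Condition \ref{C1}, with $\nu_k=1/K$ whenever $p_1=\cdots=p_K$. Let $\mathcal I\subset(0,1)$ be an open interval. Suppose that at every $p\in\mathcal I^K$, $N=n\nu+O_P(\sqrt n)$ and conditioning on the $(a,b)$ margin is lossless. Then $\nu_k\propto1/(ap_k+bq_k)$ on $\mathcal I^K$.
\end{theorem}

No smoothness of the allocation rule is needed here. The three theorems combine as follows.

\begin{corollary}\label{cor}
Let $K=2$, and let $\nu$ be a continuous allocation limit with positive entries and $\nu_1=1/2$ on the diagonal. The following are equivalent.
\begin{enumerate}[nolistsep]
\item There are a design with $N=n\nu+O_P(\sqrt n)$ at every $p$, an effect measure, and statistics $W_n^*$ isolating it, such that the ratio of the expected conditional information about the measure to its unconditional efficient information tends to $1$ at every $p$.
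\item $\nu_k\propto1/(ap_k+bq_k)$ for some coprime nonnegative integers $a$ and $b$.
\end{enumerate}
\end{corollary}

\subsubsection{Examples}

The two-treatment RPW rule has $\sqrt n$ fluctuations when $p_1+p_2<3/2$ [\citet{Zhang14}, Corollary 3.1]. By Theorem \ref{thm:conv}, the $(1,1)$ margin loses a positive fraction of the information, at least along a subsequence, at some point of every square $\mathcal I^2\subset(0,3/4)^2$. By Theorem \ref{thm:main}, the failure margin is lossless everywhere.

Neither Neyman allocation, $\nu_k\propto\sqrt{p_kq_k}$, nor $\nu_k\propto\sqrt{p_k}$ has the form in the corollary. No design that reaches one of these at rate $\sqrt n$ has an everywhere lossless exact conditional analysis of any effect measure.

Finally, $p_1>p_2$ implies $g_2/g_1\le q_2/q_1$. Among the limits in the corollary, the urn limit therefore puts the most subjects on the better treatment, for all $p$ simultaneously.

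\section{Conditional Inference}\label{sec:inf}

\subsection{Estimation and Confidence Intervals}\label{sec:ci}

Consider $\psi=\theta_1-\theta_2$. Let $W^+$ consist of $W$ and $(S_k,F_k)$ for $k\ge3$, so that $W^+=W$ when $K=2$. Given $W^+$ the sample points are indexed by $R_1$, and their probabilities are proportional to $D_n(x)e^{\psi R_1(x)}$. For the failure margin this reads
\begin{equation}\label{eq:rr}
P\{X=x\,|\,W^+\}\propto D_n(x)\,(p_1/p_2)^{s_1}.
\end{equation}
The family has a monotone likelihood ratio, so the ordering problem raised by \citet{Begg90} does not arise.

The conditional maximum likelihood estimate (CMLE) $\tilde\psi$ equates $\E_\psi[R_1|W^+]$ to the observed value $r_1$. It may be defined arbitrarily when there is no solution. The conditional interval $(\psi_L,\psi_U)$ is the set of $\psi$ for which both $P_\psi\{R_1\ge r_1|W^+\}$ and $P_\psi\{R_1\le r_1|W^+\}$ exceed $\alpha/2$. Let $z_{\alpha/2}$ be the upper $\alpha/2$ standard normal quantile.

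\begin{theorem}\label{thm:ci}
For every design, $n$ and $p$, the interval covers $\psi$ with probability at least $1-\alpha$ given $W^+$. If the design is matched to $W$, then for every $p$
\[
\tilde\psi=\hat\psi+o_P(n^{-1/2}),\qquad
\psi_L,\ \psi_U=\hat\psi\mp z_{\alpha/2}\frac{\sigma}{\sqrt n}+o_P(n^{-1/2}),
\]
and the distribution of $\sqrt n(\tilde\psi-\psi)$ given $W^+$ converges weakly to $N(0,\sigma^2)$ in probability.
\end{theorem}

\subsection{Stratified Trials}

Adaptive trials are often run with a separate urn in each stratum, as in the fluoxetine trial analyzed by \citet{Lane19}. Let $K=2$ and take $M$ independent strata, each with $n$ subjects and its own copy of the design. In stratum $j$ suppose that $\log p_2=\lambda_j$ and $\log p_1=\lambda_j+\psi$.

By \eqref{eq:rr}, given all the failure counts, the total number of successes on treatment 1 has an exponential family distribution with the single parameter $\psi$. Define $\tilde\psi$ and $(\psi_L,\psi_U)$ from this family as in Section \ref{sec:ci}. The interval has coverage at least $1-\alpha$ whatever the baselines. Let $\hat\psi\in[-\infty,\infty]$ maximize the unconditional likelihood profiled over $\lambda_1,\ldots,\lambda_M$.

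\begin{theorem}\label{thm:strata}
Suppose the design is matched to the failure margin. Let the $\lambda_j$ be independent, with a common continuously differentiable density $h$ of compact support in $(-\infty,\min(0,-\psi))$. Put $\bar\sigma^{-2}=\int\sigma^{-2}(\lambda)h(\lambda)\,d\lambda$, and let $n\to\infty$ and $M\to\infty$.
\begin{enumerate}[nolistsep]
\item With no restriction on the relative growth of $M$ and $n$, $\sqrt{nM}(\tilde\psi-\psi)\to N(0,\bar\sigma^2)$ in distribution, and $\psi_L,\psi_U=\tilde\psi\mp\{z_{\alpha/2}\bar\sigma+o_P(1)\}/\sqrt{nM}$.
\item If $\psi\ne0$ and $M/n\to\infty$, then $P\{|\hat\psi-\psi|\ge c/n\}\to1$ for some $c>0$. Hence $|\tilde\psi-\psi|/|\hat\psi-\psi|\to0$ in probability.
\end{enumerate}
\end{theorem}

The quantity $nM\bar\sigma^{-2}$ is asymptotically the sum of the efficient informations of the strata, so the CMLE attains that sum. The UMLE does not even attain the rate. The mechanism is that of \citet{NS48}; see \citet{And70} and \citet{Sar03} for non-adaptive models. The comparison is with the ordinary UMLE, not with bias-corrected or random effects estimates.

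\section{Real Data Example}\label{sec:real}

In the Michigan trial of extracorporeal membrane oxygenation [\citet{Bart85}], eleven infants received the new treatment (treatment 1) and all survived. One received conventional therapy and died. Following \citet{Wei88}, the trial is treated as an RPW design of fixed size $n=12$, started with one ball of each type.

Conditioning on the $(1,1)$ margin leaves two sample points. The observed one has weight $0.239$ and the other has weight $0.628$, so the one-sided $p$-value is $0.275$.

Conditioning on $(F_1,F_2)=(0,1)$ leaves twelve points, $S_1=s\in\{0,\ldots,11\}$. Summing over the numbers $i$ and $j$ of successes on the two treatments before the failure gives
\[
D_{12}(x)=\frac{(s+1)!\,(11-s)!}{13!}\sum_{i=0}^{s}\sum_{j=0}^{11-s}\frac{j+1}{i+1}\binom{i+j}{i}\binom{11-i-j}{s-i}
=\frac1{13}\Big\{H_{s+1}+\frac{(s+1)(11-s)}{s+2}\Big\},
\]
where $H_s$ is the $s$th harmonic number. These weights sum to $6$, so the one-sided $p$-value is $H_{12}/78=0.040$. By \eqref{eq:rr}, the exact one-sided $95\%$ lower limit for $p_1/p_2$ is $1.04$. The example illustrates how different the two reference sets are; twelve subjects are too few to illustrate the limit theorems.

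\section{Discussion}

For the play-the-winner designs considered here, the conflict between exactness and asymptotic efficiency comes from the choice of margin. The appropriate statistic to condition on is the one that the design balances. Equal allocation balances the sample sizes and leads to the odds ratio. Play-the-winner allocation balances the failures and leads to the relative risk. With this choice, the view of \citet{Lane19} that conditioning on a non-ancillary statistic need not be harmful holds to first order at every parameter value. With many strata, conditioning can be strictly better than ordinary maximum likelihood.

The efficiency results are first order and pointwise in $p$, and they do not rank procedures in small samples. They require a deterministic interior allocation limit, which excludes success driven designs and Thompson sampling. Exact coverage holds for all designs, but it assumes a fixed $n$, a known allocation rule and constant success probabilities.

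\appendix

\section{Proof of Theorem \ref{thm:exact}}

Comparing coefficients gives
\begin{equation}\label{eq:canon}
S_k\log p_k+F_k\log q_k=\theta_kR_k+\frac{W_k}{a+b}\log(p_kq_k).
\end{equation}
With \eqref{eq:lik} this yields the conditional distribution and $I_{X|W}=\Var[R|W]$. The sum $\sum_kR_k=(2\sum_kS_k-n)/(a+b)$ is fixed by $W$, so only differences of the $\theta_k$ matter. Adding $(b,-a)$ to $(S_k,F_k)$ raises both $U_k$ and $R_k$ by one. The linear form $U_k-R_k$ is therefore a multiple of $W_k$. This proves the first part, and shows that $\sum_kU_k$ is a function of $W$.

For the second part call the measure $\Psi$, and take attainable $x\ne x'$ with the same value of $W^*$. Write $x'-x=(u_1,v_1,u_2,v_2)$. The ratio of their conditional probabilities equals the ratio of their unconditional probabilities. Hence $\sum_k(u_k\log p_k+v_k\log q_k)$ is constant on the level sets of $\Psi$. Constancy on the diagonal gives $u_2=-u_1$ and $v_2=-v_1$. The function is then $\vartheta(p_1)-\vartheta(p_2)$, where $\vartheta(t)=u_1\log t+v_1\log(1-t)$. Differentiating along a level curve,
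\begin{equation}\label{eq:par}
\vartheta'(p_1)\,\partial_2\Psi+\vartheta'(p_2)\,\partial_1\Psi=0 .
\end{equation}
So $\vartheta'$ has constant sign, and $(u_1,v_1)$ is a nonzero integer multiple of $(b,-a)$ for some coprime $a,b\ge0$. By \eqref{eq:par}, $\Psi$ determines $\vartheta'$ up to a factor, and so it determines $(a,b)$. Thus all such pairs $x,x'$ share their $(a,b)$ margin. In the coordinates $(\theta_1,\theta_2)$, whose range is convex, \eqref{eq:par} says that $\partial\Psi/\partial\theta_1=-\partial\Psi/\partial\theta_2>0$. This completes the proof.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix $p$ and $\eta\in\mathbb R^K$, and let $p'$ correspond to $\theta+\eta/\sqrt n$. Primes denote a trial run under $p'$. The score $U(i)$ of the first $i$ subjects is always evaluated at $p$. The distance $\TV$ between random variables is the total variation distance between their laws. Positive constants $c$ and $C$ may change from line to line, but they do not depend on $n$ or on the numbers $\varepsilon$ and $\delta$ below.

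The first two lemmas are standard. The second is a simple form of the bounds of \citet{KLS86}.

\begin{lemma}\label{lem:lan}
Under Condition \ref{C1}, $U/\sqrt n\to N(0,\mathrm{diag}(\omega))$ in distribution, and $\E[\exp(t^TU/\sqrt n)]\le\exp(C|t|^2)$ for all $t$, with $C$ locally uniform in $p$. The likelihood ratio $L_n$ of $p'$ to $p$ on $\Hs(n)$ satisfies
\[
\log L_n=\eta^TU/\sqrt n-\tfrac12\sum_k\omega_k\eta_k^2+o_P(1).
\]
In particular, the two sequences of laws are mutually contiguous.
\end{lemma}
Proof of Lemma. The process $U(i)$ is a martingale with bounded increments. Given the history and the next treatment, the conditional covariances of its increments sum to $\mathrm{diag}(N_kp_kq_k/g_k^2)$. The first two claims are the martingale central limit theorem and the Azuma--Hoeffding bound. The expansion is Taylor's formula applied to \eqref{eq:lik}, using $dp_k/d\theta_k=p_kq_k/g_k$. Contiguity follows from Le Cam's first lemma.

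\begin{lemma}\label{lem:tv}
Let $Y_1,\ldots,Y_\ell$ be adapted discrete random variables, where $Y_i$ has conditional law $P_i$ given the past. Let $Q$ be a law for the sequence with conditional laws $Q_i=Q_i(\cdot\,|Y_1,\ldots,Y_{i-1})$. Put $\chi_i=\sum_y\{P_i(y)-Q_i(y)\}^2/Q_i(y)$. For every $\zeta>0$, the total variation distance between the law of the sequence and $Q$ is at most $P\{\sum_i\chi_i>\zeta\}+\sqrt\zeta$.
\end{lemma}
Proof of Lemma. The $\chi_i$ are predictable. Modify the sequence by using $Q_i$ from the first step at which their running sum exceeds $\zeta$. This changes the law by at most $P\{\sum_i\chi_i>\zeta\}$. Relative entropy is bounded by the chi-square divergence. By the chain rule and convexity, the modified law therefore has relative entropy at most $\zeta$ with respect to $Q$. Pinsker's inequality gives the result.

\medskip
The next lemma is the main step.

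\begin{lemma}\label{lem:shift}
Suppose the design is matched to the $(a,b)$ margin and $\sum_k\omega_k\eta_k=0$. Let $t_k=\sqrt n\,\omega_k\eta_k+O(1)$ be integers with sum zero, and put $w=(bt_k,-at_k)_{k\le K}$. Then $\TV(X'(n),X(n)+w)\to0$.
\end{lemma}
Proof of Lemma. Let $v=(b\omega_k\eta_k,-a\omega_k\eta_k)_{k\le K}$, so that $w=\sqrt n\,v+O(1)$. The vector $v$ is the derivative of $m$ with respect to $\theta$ in the direction $\eta$. To see this, write $m_k=\kappa\,(p_k,q_k)/g_k$, where $\kappa$ is the common value of $\nu_kg_k$. The derivative of $(p_k,q_k)/g_k$ in $p_k$ is $(b,-a)/g_k^2$. With a dot for the derivative in the direction $\eta$, this gives $\dot m=v+(\dot\kappa/\kappa)m$. The coordinates of $\dot m$ and of $v$ both sum to zero, so $\dot\kappa=0$.

Fix a small $\varepsilon>0$, and put $\ell=\lfloor\varepsilon n\rfloor$ and $n_0=n-\ell$. For each class of designs there are three steps. Step 1 couples the trials up to time $n_0$ so that $z=X'(n_0)-X(n_0)-w$ satisfies
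\begin{equation}\label{eq:step1}
\limsup_{n\to\infty}P\{|z|>C\varepsilon\sqrt n\}\le\varepsilon .
\end{equation}
Step 2 replaces the last $\ell$ subjects of both trials by a common simpler process. Step 3 shows that this process absorbs $z$, by extracting a binomial component as in \citet{McD79}. It uses the fact that, for fixed $\beta\in(0,1)$, a unit shift moves the binomial$(J,\beta)$ law by its largest atom, which is at most $C/\sqrt{J+1}$.

\medskip\noindent\textit{Smooth designs, Step 1.}
Put $\mu(x)=(\phi_k(x)p_k,\phi_k(x)q_k)_{k\le K}$, and let $A$ be its derivative at $m$, acting on vectors with sum zero. It is the product of the derivative of $\phi$ and the linear map $y\mapsto(y_kp_k,y_kq_k)_k$. The derivative in the third item of Condition \ref{C2} is the product in the other order. The two have the same nonzero eigenvalues, so all eigenvalues of $A$ have real part less than $1$. Differentiating $m=(\phi_k(m)p_k,\phi_k(m)q_k)_k$ gives
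\begin{equation}\label{eq:fix}
v=Av+u,\qquad u=(\nu_k\dot p_k,-\nu_k\dot p_k)_{k\le K}.
\end{equation}

Fix a small $\delta>0$ and let $i_0=\lceil\delta n\rceil$. The relative entropy between the two laws of $\Hs(i_0)$ is at most $C\delta$. The trials can therefore be coupled to have identical histories up to $i_0$ with probability at least $1-C\sqrt\delta$. Work on this event. From then on, couple the two increments of $X$ maximally at each step, given the joint past. Any auxiliary randomization is drawn from its conditional law in its own trial.

Since $X$ has bounded increments, Condition \ref{C1} applied on a finite grid gives $\max_{i_0\le i\le n}|X(i)/i-m|\to0$ in probability. Also $\sum_{i=i_0}^n|r(i)|^2\to0$ in probability. By contiguity the same statements hold for the primed trial. Let $\tau$ be the first $i\ge i_0$ at which $|X(i)/i-m|>\zeta_n$ or $\sum_{j=i_0}^i|r(j)|^2>\zeta_n^2$ in either trial. If $\zeta_n\to0$ slowly enough, then $P\{\tau\le n\}\to0$.

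Put $\Delta(i)=X'(i)-X(i)$. For $i_0\le i<\tau\wedge n$, the conditional mean of $\Delta(i+1)-\Delta(i)$ is
\begin{equation}\label{eq:drift}
\frac{A\Delta(i)}{i}+\frac{u}{\sqrt n}+e(i),\qquad
|e(i)|\le o(1)\Big\{\frac{|\Delta(i)|}{i}+\frac1{\sqrt n}\Big\}+C\{|r(i)|+|r'(i)|\},
\end{equation}
where the $o(1)$ is deterministic. The increments of $X$ and $X'$ are coordinate vectors and are maximally coupled. The conditional mean of $|\Delta(i+1)-\Delta(i)|_1$ therefore equals the $\ell^1$ norm of the mean in \eqref{eq:drift}.

By the Cauchy--Schwarz inequality, the sum of $|r(i)|+|r'(i)|$ over $i_0\le i<\tau\wedge n$ is at most $2\zeta_n\sqrt n$. Gronwall's inequality now shows that, for fixed $\delta$,
\[
\E\sum_{i_0\le i<\tau\wedge n}|\Delta(i+1)-\Delta(i)|_1=O(\sqrt n).
\]
This has two consequences. The martingale part of the stopped process $\Delta$ has variance $O(\sqrt n)$, so its maximum is $O_P(n^{1/4})$. Also $\sum_i|e(i)|=o_P(\sqrt n)$. Hence, uniformly for $i_0\le i\le n$,
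\[
\Delta(i)=\sum_{j=i_0}^{i-1}\Big\{\frac{A\Delta(j)}{j}+\frac u{\sqrt n}\Big\}+o_P(\sqrt n).
\]
By Gronwall's inequality again, $\Delta(\lfloor nt\rfloor)/\sqrt n$ converges in probability, uniformly on $[\delta,1]$, to the solution of $dy/dt=Ay/t+u$ with $y(\delta)=0$. By \eqref{eq:fix} this solution is
\[
y(t)=tv-\delta\,(t/\delta)^Av .
\]
The eigenvalue bound makes the second term tend to zero with $\delta$. Taking $t=1-\varepsilon$ and $\delta$ small proves \eqref{eq:step1}.

\medskip\noindent\textit{Smooth designs, Step 2.}
Choose a ball about $m$ on which $\mu$ is Lipschitz and all its entries are at least $c$. Condition on the joint past at time $n_0$. Restrict to the event that $|z|\le C\varepsilon\sqrt n$ and that $X(n_0)/n_0$ and $X'(n_0)/n_0$ are within half the radius of $m$. Define
\[
x_{n_0}=X(n_0),\qquad x_{i+1}=x_i+\mu(x_i/i).
\]
For small $\varepsilon$, the vectors $x_i/i$, $X(i)/i$ and $X'(i)/i$ cannot leave the ball by time $n$. Let $Q$ be the law of independent increments with probability vectors $\mu(x_i/i)$, $n_0\le i<n$.

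In either trial, the martingale part of the last $\ell$ increments stays below $\sqrt n$ except with probability $C\varepsilon$, by Doob's inequality. The distance from $x_{n_0}$ at time $n_0$ is at most $C\sqrt n$. The change from $p$ to $p'$ and the terms $r(i)$ contribute at most $C\sqrt n+o_P(\sqrt n)$ to the drift. By Gronwall's inequality, both trials stay within $C\sqrt n$ of $x_i$, except with probability $C\varepsilon+o(1)$.

On that event the divergences from $Q$ satisfy $\chi_i\le C\{1/n+|r(i)|^2\}$, with $r'$ in place of $r$ for the primed trial. Their sum is at most $C\varepsilon+o_P(1)$. By Lemma \ref{lem:tv}, the conditional law of the last $\ell$ increments of each trial is, on average, within $C\sqrt\varepsilon+o(1)$ of $Q$.

\medskip\noindent\textit{Smooth designs, Step 3.}
Let $\Sigma$ be the sum of the increments under $Q$, and let $e\ne e'$ be coordinate vectors. Each increment can be generated so that, with probability $2c$, it is a fair choice between $e$ and $e'$. Condition on which steps are of this kind and on all the other increments. The number $J$ of such steps is binomial$(\ell,2c)$, so
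\[
\TV(\Sigma,\Sigma+e-e')\le C\,\E[(J+1)^{-1/2}]\le C/\sqrt\ell .
\]
The integer vector $z$ has sum zero, so it is a sum of at most $|z|_1$ vectors of the form $e-e'$. Thus $\TV(\Sigma,\Sigma+z)\le C\sqrt\varepsilon$. Averaging over the joint past gives $\limsup_n\TV(X'(n),X(n)+w)\le C\sqrt\varepsilon$, and $\varepsilon$ is arbitrary.

\medskip\noindent\textit{Recurrent designs, Step 1.}
Now $(a,b)=(0,1)$ and $U_k=N_k-F_k/q_k$. Summing over $k$ and using the second item of Condition \ref{C3}, uniformly for $i\le n$,
\[
F_k(i)=\kappa\Big\{i-\sum_jU_j(i)\Big\}+o_P(\sqrt n),\qquad S_k(i)=U_k(i)+\frac{p_k}{q_k}F_k(i).
\]
Therefore
\begin{equation}\label{eq:lin}
X(i)=i\,m+BU(i)+o_P(\sqrt n),
\end{equation}
where $B$ is linear and $By=(y_k,0)_{k\le K}$ whenever $\sum_ky_k=0$. By contiguity, \eqref{eq:lin} and the tightness of $\xi(n_0)$ also hold under $p'$.

By Le Cam's third lemma, passing from $p$ to $p'$ shifts the normal limit of $U(n_0)/\sqrt n$ by $(1-\varepsilon)(\omega_k\eta_k)_k$. Hence $\{X'(n_0)-n_0m\}/\sqrt n-(1-\varepsilon)v$ and $\{X(n_0)-n_0m\}/\sqrt n$ have the same weak limit. They can be coupled so that their difference tends to zero in probability, which proves \eqref{eq:step1}.

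\medskip\noindent\textit{Recurrent designs, Step 2.}
Compare the last $\ell$ transitions of each trial with those of the frozen chain at $p$, started from that trial's state at time $n_0$. When $X(i)/i$ is near $m$, the first item of Condition \ref{C3} gives $\chi_i\le C\{|X(i)/i-m|^2+1/n\}$. Under both $p$ and $p'$, Doob's inequality gives $\E[\max_{i\le n}|U(i)|^2]\le Cn$. So \eqref{eq:lin} and Markov's inequality give $P\{\sum_i\chi_i>\sqrt\varepsilon\}\le C\sqrt\varepsilon+o(1)$. By Lemma \ref{lem:tv}, replacing both trials by frozen chains costs at most $C\varepsilon^{1/4}+o(1)$.

\medskip\noindent\textit{Recurrent designs, Step 3.}
The frozen chain is aperiodic, because $\mathbb G$ contains a vector with sum one. Run the two frozen chains independently until both are at $\xi^\circ$. Their initial states are tight and the product chain is irreducible and positive recurrent, so this takes $O_P(1)$ steps. At that time $z^*=X'-X-w$ belongs to $\mathbb G$, since the states agree. It has sum zero and $|z^*|\le|z|+O_P(1)$.

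Fix a basis of the lattice of elements of $\mathbb G$ with sum zero, and let $y$ be a basis vector. Loops can be concatenated, so $y$ is the difference between the increments along two loops at $\xi^\circ$. These have a common length $L$, since $y$ has sum zero. Cut the remaining time into blocks of length $L$, and let $J$ be the number of blocks in which the chain follows one of these two loops. By the ergodic theorem, $J\ge c\ell$ with probability tending to one.

Given which blocks these are and the path outside them, the choices between the two loops are independent and identically distributed. So for any integer $j$, a shift by $jy$ moves the law of the total remaining increment by at most $C|j|/\sqrt\ell+o(1)$, where the $o(1)$ does not depend on $j$. Expanding $z^*$ in the basis and using \eqref{eq:step1}, a shift by $z^*$ costs on average at most $C\sqrt\varepsilon+o(1)$. Altogether $\limsup_n\TV(X'(n),X(n)+w)\le C\varepsilon^{1/4}$, and the lemma is proved.

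\medskip
To deduce the theorem, suppose first that $\sum_k\omega_k\eta_k=0$. Adding $w$ does not change the margin, so Lemma \ref{lem:shift} gives $\TV(W',W)\to0$. Equivalently, $\E[L_n|W]\to1$ in mean. By \eqref{eq:canon}, and because $U_k-R_k$ is a multiple of $W_k$,
\[
\log L_n=\eta^TU/\sqrt n-k_n(W)
\]
exactly, for some function $k_n$. By Lemma \ref{lem:lan}, $k_n(W)\to\frac12\sum_k\omega_k\eta_k^2$ in probability. Therefore, in probability,
\begin{equation}\label{eq:mgfU}
\E\big[\exp(\eta^TU/\sqrt n)\,\big|\,W\big]=e^{k_n(W)}\,\E[L_n|W]\to\exp\Big(\tfrac12\sum_k\omega_k\eta_k^2\Big).
\end{equation}
For general $\eta$ put $\eta_k^\circ=\eta_k-\sum_j\omega_j\eta_j/\sum_j\omega_j$. Then $\eta^TV=(\eta^\circ)^TU$ and $\sum_k\omega_k(\eta_k^\circ)^2=\eta^T\Omega\eta$. Applying \eqref{eq:mgfU} to $\eta^\circ$ gives \eqref{eq:mgf}.

Every subsequence has a further subsequence along which \eqref{eq:mgf} holds almost surely for all rational $\eta$. Along it, the conditional law of $V/\sqrt n$ converges to $N(0,\Omega)$ together with its moments. Hence $n^{-1}\Var[V|W]\to\Omega$ in probability. The fourth moments of $V/\sqrt n$ are bounded by Lemma \ref{lem:lan}, so the convergence also holds in mean.

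\section{Proof of Theorem \ref{thm:conv} and Corollary \ref{cor}}

It suffices to show that $G=\nu_1g_1-\nu_2g_2$ vanishes on $\mathcal I^K$, since other pairs are treated in the same way. Put $Y_n=W_1-W_2$. At each point of $\mathcal I^K$, $Y_n=nG+O_P(\sqrt n)$.

Starting from any such point, take a solution of
\[
\frac{d\theta_k}{dt}=\eta_k(t)=-\theta_k+\frac{\sum_j\omega_j\theta_j}{\sum_j\omega_j}.
\]
A solution exists by Peano's theorem, since $\omega$ is continuous. The largest coordinate does not increase and the smallest does not decrease. The solution therefore extends to all $t\ge0$, and $p(t)$ stays in a compact subset of $\mathcal I^K$. The differences $\theta_j-\theta_k$ decay like $e^{-t}$. Since $G$ is continuous and vanishes on the diagonal, $G(t)\to0$. It remains to show that $G$ is constant on each interval $[0,t_1]$.

Since $\sum_k\omega_k\eta_k=0$, the score for $t$ is $\eta^TU=\eta^TV$. For $s<s'$, the total variation distance between the laws of $W$ at $s$ and $s'$ is thus at most
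\[
\int_s^{s'}\E_t\big|\eta(t)^T\E_t[V|W]\big|\,dt .
\]
The integrand is at most $C\sqrt n$. By \eqref{eq:split} and losslessness it is $o(\sqrt n)$ for each $t$. By dominated convergence, the integral over $[0,t_1]$ is $o(\sqrt n)$.

Suppose $G$ is not constant on $[0,t_1]$. For $j=1,2,\ldots$ let $E_j$ be the set of $t\in[0,t_1]$ such that $P_t\{|Y_n-nG(t)|>j\sqrt n\}\le1/4$ for all $n$. These probabilities are lower semicontinuous in $t$, so $E_j$ is compact. By tightness the $E_j$ cover $[0,t_1]$. Hence some $G(E_j)$ has positive Lebesgue measure.

For every $n$, this $E_j$ contains at least $c\sqrt n$ points whose values of $G$ are at least $3j/\sqrt n$ apart. The laws of $W$ at any two of them are at distance at least $1/2$. Summing over consecutive points, the integral over $[0,t_1]$ is at least $(c\sqrt n-1)/2$. This contradiction proves the theorem.

For the corollary, the second statement implies the first by Theorems \ref{thm:exact} and \ref{thm:main}, applied to the biased coin design of Section \ref{sec:ex}. Conversely, assume the first statement. For large $n$ the statistic $W_n^*$ is not one-to-one, since the conditional information is not zero. By Theorem \ref{thm:exact}, the measure is a reparametrization of $\theta_1-\theta_2$ for one pair $(a,b)$, and the $(a,b)$ margin $W$ is a function of $W_n^*$. The information ratio is unchanged by the reparametrization, and $\E[\Var[R|W_n^*]]\le\E[\Var[R|W]]$. With \eqref{eq:split}, this shows that conditioning on $W$ is lossless. Theorem \ref{thm:conv} with $\mathcal I=(0,1)$ gives the second statement.

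\section{Proof of Theorem \ref{thm:ci}}

At the true $\psi$, each of the two tail probabilities is at most $\alpha/2$ with conditional probability at most $\alpha/2$. This gives the coverage. The rest uses the following lemma.

\begin{lemma}\label{lem:inv}
Suppose $\E[e^{sZ_n}|\Gs_n]\to e^{s^2/2}$ in probability for every real $s$, where each $Z_n$ is bounded. Let $Q_{n,s}$ be the law of $Z_n$ given $\Gs_n$, tilted by $e^{sz}$. Then $Q_{n,0}\to N(0,1)$ weakly in probability. With probability tending to one, the equations
\[
\int z\,dQ_{n,s}(z)=Z_n,\qquad Q_{n,s}[Z_n,\infty)=\alpha/2,\qquad Q_{n,s}(-\infty,Z_n]=\alpha/2
\]
have solutions in $s$. Up to $o_P(1)$ these are $Z_n$, $Z_n-z_{\alpha/2}$ and $Z_n+z_{\alpha/2}$, respectively.
\end{lemma}
Proof of Lemma. The moment generating function of $Q_{n,s}$ at $t$ tends to $e^{st+t^2/2}$ in probability. By the subsequence argument of Appendix \ref{app:main}, the mean of $Q_{n,s}$ tends to $s$ and its distribution function tends uniformly to that of $N(s,1)$, in probability. In particular $Z_n$ is tight. For each fixed $s$, the three left sides equal $s$, $\Phi(s-Z_n)$ and $\Phi(Z_n-s)$ up to $o_P(1)$, where $\Phi$ is the standard normal distribution function. They are continuous and monotone in $s$, so evaluating them on a fine finite grid locates the solutions as stated.

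\medskip
Put $Z_n=(U_1/\omega_1-U_2/\omega_2)/(\sigma\sqrt n)$. The delta method gives $\hat\psi=\psi+\sigma Z_n/\sqrt n+o_P(n^{-1/2})$. Apply Lemma \ref{lem:shift} with $\eta=(s/\sigma)(1/\omega_1,-1/\omega_2,0,\ldots,0)$ and $t_k=0$ for $k\ge3$. Then $w$ leaves $W^+$ unchanged, so \eqref{eq:mgfU} holds with $W^+$ in place of $W$. That is, $\E[e^{sZ_n}|W^+]\to e^{s^2/2}$ in probability.

Given $W^+$, the variable $Z_n$ equals $\sigma R_1/\sqrt n$ plus a constant. Tilting by $e^{sZ_n}$ is therefore the same as replacing $\psi$ by $\psi+s\sigma/\sqrt n$. The three equations of Lemma \ref{lem:inv} define $\tilde\psi$, $\psi_L$ and $\psi_U$, and the theorem follows.

\section{Proof of Theorem \ref{thm:strata}}

\textit{The CMLE.} Let $\Gs$ be generated by all baselines and failure counts. Let $Y_j$ be the value of $(S_1-\E[S_1|\Gs])/\sqrt n$ in stratum $j$; it equals $(V_1-\E[V_1|\Gs])/\sqrt n$ there. Put $v_j=\E[Y_j^2|\Gs]$ and $d_j=\E[|Y_j|^3e^{|Y_j|}|\Gs]$. By Lemma \ref{lem:lan} and the compact support of $h$, $\E[v_j^2]$ and $\E[d_j]$ are bounded.

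Since $\Omega_{11}=\sigma^{-2}$, Theorem \ref{thm:main} and bounded convergence give $\E|v_j-\sigma^{-2}(\lambda_j)|\to0$. Hence $M^{-1}\sum_jv_j\to\bar\sigma^{-2}$ in probability. For $t=s\bar\sigma/\sqrt M$ and large $M$,
\[
y_j=\E[e^{tY_j}|\Gs]-1=t^2v_j/2+O(|t|^3d_j).
\]
The $y_j$ are nonnegative, with $\sum_jy_j\to s^2/2$ and $\sum_jy_j^2\to0$ in probability. The $Y_j$ are independent given $\Gs$, so $Z=\bar\sigma\sum_jY_j/\sqrt M$ satisfies $\E[e^{sZ}|\Gs]=\prod_j(1+y_j)\to e^{s^2/2}$. Tilting by $e^{sZ}$ replaces $\psi$ by $\psi+s\bar\sigma/\sqrt{nM}$. Lemma \ref{lem:inv} gives the first part.

\medskip\noindent\textit{The UMLE.} By exchanging the treatments if necessary, assume $\psi>0$. Let $l(t)$ be the profile log-likelihood of one stratum at log relative risk $t$. It is concave, because the log-likelihood is concave in $(\log p_1,\log p_2)$. For $t>0$,
\[
l(t)=\max_{0\le y\le1}\big\{S_1\log y+F_1\log(1-y)+S_2\log(e^{-t}y)+F_2\log(1-e^{-t}y)\big\},
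\]
with $0\log0=0$. For fixed $y$, the expression in braces has second derivative at least $-Cn$ on $t>\psi/2$. So $l(t)+Cnt^2/2$ is convex there. Together with concavity, this shows that $l$ is differentiable there and that $l'$ is Lipschitz with constant $Cn$.

At $t=\psi$ let $p_1^*=y$ and $p_2^*=e^{-\psi}y$ be the maximizing probabilities, with $q_k^*=1-p_k^*$. Put $N_2^*=F_2/q_2^*$ and $N_1^*=n-N_2^*$. The first order condition in $y$ gives $N_1^*\ge0$ and $F_1=N_1^*q_1^*$. This includes the boundary cases: $y=1$ requires $F_1=0$, and $y=0$ requires $S_1=S_2=0$. Differentiating in $t$ at fixed $y$ gives $l'(\psi)=N_2^*-N_2=N_1-N_1^*$.

Since $U_k=N_k-F_k/q_k$ and $p_k^*/p_k=y/p_1$ for both $k$,
\[
U_k-(N_k-N_k^*)=(y/p_1-1)\,N_k^*p_k/q_k,\qquad k=1,2 .
\]
Adding these two equations and eliminating $y/p_1-1$ gives the exact identity
\begin{equation}\label{eq:prof}
l'(\psi)=U_1-\Lambda\,(U_1+U_2),\qquad
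\Lambda=\frac{N_1^*p_1/q_1}{N_1^*p_1/q_1+N_2^*p_2/q_2}\in[0,1].
\end{equation}
In particular $\Var[l'(\psi)]\le Cn$.

The mean is found by integrating by parts over the baseline, a device used by \citet{Wood89}. The sum $U_1+U_2$ is the score for $\lambda$, and $N_k^*$ does not depend on $\lambda$. For fixed data, $\partial\Lambda/\partial\lambda=\Lambda(1-\Lambda)\Gamma$, where $\Gamma=1/q_1-1/q_2>0$. Since $\E_\lambda[U_1]=0$, \eqref{eq:prof} gives
\[
\E[l'(\psi)]=-\int h\sum_x\Lambda\,\frac{\partial P_\lambda\{X=x\}}{\partial\lambda}\,d\lambda
=\int\E_\lambda\big[h'\Lambda+h\,\Lambda(1-\Lambda)\Gamma\big]\,d\lambda .
\]
For each $\lambda$, $X/n\to m(p)$ in probability, so $p^*\to p$ and $N_k^*/n\to\nu_k$. Thus $\Lambda\to\Lambda_0=\omega_1/(\omega_1+\omega_2)$ in probability. Under the urn limit $\omega_k\propto p_k/q_k^2$, so $\partial\Lambda_0/\partial\lambda=2\Lambda_0(1-\Lambda_0)\Gamma$. Bounded convergence and a second integration by parts give
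\[
\E[l'(\psi)]\to-\beta,\qquad \beta=\int h\,\Lambda_0(1-\Lambda_0)\Gamma\,d\lambda>0 .
\]

The total profile score at $\psi$ is therefore $-\{\beta+o(1)\}M+O_P(\sqrt{nM})$. If $M/n\to\infty$, it is below $-\beta M/2$ with probability tending to one. Its Lipschitz constant is $CnM$, so it is then still negative at $\psi-c/n$ for a small $c>0$. By concavity $\hat\psi\le\psi-c/n$. By the first part, $\tilde\psi-\psi=O_P((nM)^{-1/2})=o_P(1/n)$, which completes the proof.

\section{Verification of Condition \ref{C3} for the Examples}\label{app:ex}

In each case Condition \ref{C1} follows from the second item of Condition \ref{C3}. The loops used to generate $\mathbb G$ are a loop with exactly one failure on each treatment and, for each $k$, the same loop with one success on treatment $k$ inserted.

\medskip\noindent\textit{Zelen's rule.} Start with treatment 1, repeat the treatment after a success, and move cyclically to the next treatment after a failure. The state is the current treatment. The chain is finite and irreducible, the failure counts differ by at most one, and the required loops exist at $\xi^\circ=1$.

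\medskip\noindent\textit{Drop-the-loser.} The urn holds treatment balls and one immigration ball. When the immigration ball is drawn, it is returned with one ball of each treatment and the draw is repeated. A treatment ball is returned after a success and removed after a failure. The state is the vector of treatment ball counts. It determines the differences of the failure counts, and $\phi$ does not depend on $x$. Every state leads to the empty urn and can be reached from it. The required loops exist at $(1,\ldots,1)$.

Let $Z(i)$ be the number of treatment balls. Given $Z(i)=z$, the probability of at least $j\ge1$ immigration draws before the next assignment is at most $(z+1)^{-1}(K+1)^{1-j}$. A ball is then removed with probability at least $\min_kq_k$. For small $s>0$ it follows that
\begin{equation}\label{eq:lyap}
\E\big[e^{sZ(i+1)}\,\big|\,\Hs(i)\big]\le(1-c)e^{sZ(i)}+C .
\end{equation}
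This gives positive recurrence by Foster's criterion, and $\sup_i\E[e^{sZ(i)}]<\infty$. Hence the states are tight and $\max_{i\le n}Z(i)=O_P(\log n)$, which gives the second item.

\medskip\noindent\textit{ERADE.} After a fixed initial phase that uses both treatments, let $\hat\nu=\hat q_2/(\hat q_1+\hat q_2)$ with $\hat q_k=F_k(i)/N_k(i)$. Take $\hat\nu=1/2$ if there are no failures. For a fixed $\gamma\in(0,1)$, treatment 1 is chosen with probability $\gamma\hat\nu$, $\hat\nu$ or $1-\gamma(1-\hat\nu)$ according as $N_1(i)/i-\hat\nu$ is positive, zero or negative. Once there is a failure, this difference has the sign of $\xi=F_1-F_2$. The first item therefore holds, the frozen chain is irreducible on $\mathbb Z$, and the required loops exist at $0$.

If $N_1$ stayed bounded, then $\xi$ would eventually be negative and $\pi_1(i)\ge1-\gamma$, contradicting the conditional Borel--Cantelli lemma. The same applies to $N_2$. Hence $\hat\nu\to\nu_1$ almost surely. When $\hat\nu=\nu_1$, the mean increment of $\xi$ is $-(1-\gamma)q_2$ for $\xi>0$ and $(1-\gamma)q_1$ for $\xi<0$. So \eqref{eq:lyap} holds for $Z=|\xi|$ while $\hat\nu$ is in a small neighborhood of $\nu_1$, and the frozen chain is positive recurrent. Kill the process at the first time after $i_1$ that $\hat\nu$ is outside this neighborhood. The killed process has a bounded exponential moment, and the probability of killing tends to zero as $i_1\to\infty$. The second item follows.

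\end{document}
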